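# Counting and Generating Matchings without Canonical Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinclair's thesis shows that matchings in an arbitrary weighted graph, and perfect matchings in a dense graph, can be approximately generated and counted in randomised polynomial time. We give a simpler proof. The Cheeger inequality, the canonical paths and their encoding are replaced by one induction on the number of vertices, which needs only the Cauchy–Schwarz inequality. The induction shows that the monomer-dimer chain has spectral gap at least $1/(4|E|c_{\max})$, which is optimal up to a constant factor. The three conductance bounds for chains on matchings in the thesis are also recovered, each in a sharper form.

## Synopsis

Let $G=(V,E)$ be a simple graph with positive edge weights $c(e)$, and put $c_{\max}=\max\{1,\max_e c(e)\}$. The weight of an edge set $F$ is $W(F)=\prod_{e\in F}c(e)$. The *monomer-dimer partition function* $Z(G)$ is the total weight of the matchings of $G$. We write $m_k$ for the number of matchings with $k$ edges. A graph on $2n$ vertices is *dense* if its minimum degree is at least $n$, or if it is bipartite with parts of size $n$ and has minimum degree at least $n/2$.

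Our subject is the principal result of Sinclair's thesis [17, Corollaries 3.6, 3.7, 3.10, 3.13, 3.18 and 3.19], published jointly with Jerrum [11].

**Main Theorem**

(i) *For arbitrary graphs with positive edge weights given in unary, there is a fully-polynomial generator for matchings according to their weights, and a fully-polynomial randomised approximation scheme for $Z(G)$.*

(ii) *Fix a polynomial $q$. For graphs on $2n$ vertices with $m_n>0$ and $m_{n-1}\le q(n)\,m_n$, there is a fully-polynomial almost uniform generator for perfect matchings, and a fully-polynomial randomised approximation scheme for $m_n$. This covers all dense graphs, and hence the permanent of dense 0-1 matrices.*

The difficulty lies in showing that a Markov chain on matchings converges quickly. The thesis bounds the spectral gap in terms of the conductance, and the conductance by means of canonical paths. Diaconis and Stroock [7] and Sinclair [18] later passed directly from paths to the gap. The resulting proof, presented by Jerrum [10, Chapter 5], is the simplest we know of that handles all weights. It must still order the components of the symmetric difference of two matchings, unwind the paths and cycles, encode the pairs routed through a transition, invert the encoding, and compare weights for each type of transition.

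The closest work to ours is that of Chen, Feng, Ju, Miao, Yin and Zhang [5]. They decompose the variance by conditioning, as we do, but compare the conditional means using canonical paths and an encoding. For a fixed common edge weight, Chen, Chen and Zhang [4] obtain a gap of order $1/|E|$ from spectral independence and field dynamics, and Miao and Yin [15] go on to prove near-linear mixing. Göbel et al. [8] give a short proof, by a Bochner identity, of a theorem from [3]. For matchings in general graphs that theorem requires weights below 1, whereas the permanent calls for large weights.

We prove the required variance bound by induction on the graph. Inductive bounds on spectral gaps are an established method (see [13] and [10, Chapter 8]), and our decomposition is the vertex recurrence of Heilmann and Lieb [9]. The new ingredient is a stronger induction hypothesis, which also controls how far the mean of a function moves when a vertex is deleted. With this addition the induction closes in half a page, with no loss in the constant. No paths between states are constructed.

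Section 1 fixes terminology, and Section 2 contains the induction. Sections 3.1 and 3.2 deduce the Main Theorem by standard reductions, which we include for completeness. Section 3.3, on Broder's chain, is not needed for the Main Theorem. The thesis also contains a general characterisation of rapid mixing and a robustness theorem for approximate counting; these are neither used nor reproved here.

## 1 Preliminaries

### 1.1 Approximate counting and generation

Two positive numbers are *within ratio* $\rho$ if their quotient lies in $[\rho^{-1},\rho]$. Let $0<\epsilon\le1$.

A *fully-polynomial randomised approximation scheme* returns, with probability at least $3/4$, a number within ratio $1+\epsilon$ of the true value. Its running time is polynomial in the input length and $\epsilon^{-1}$.

A *fully-polynomial generator* outputs each structure $M$ with probability within ratio $1+\epsilon$ of $\phi W(M)$, where $\phi$ does not depend on $M$. It may instead report failure, with probability at most $1/2$. Its running time is polynomial in the input length and $\log\epsilon^{-1}$. We call $\epsilon$ the *tolerance*, and we call the generator *almost uniform* when all weights are 1.

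All algorithms use fair coins only.

### 1.2 Markov chains and rapid mixing

Let $P$ be a Markov chain on a finite set of at least two states, reversible with respect to a positive distribution $\pi$. Its *relative pointwise distance* and *conductance* are

$$
\Delta(t)=\max_{x,y}\left|\frac{P^t(x,y)}{\pi(y)}-1\right|,\qquad
\Phi=\min_{0<\pi(S)\le1/2}\ \frac1{\pi(S)}\sum_{x\in S,\;y\notin S}\pi(x)P(x,y).
$$

Its *spectral gap* is the largest $\gamma$ such that every real function $f$ satisfies

$$
\gamma\,\mathrm{Var}_\pi f\ \le\ \sum_{\{x,y\}}\pi(x)P(x,y)\bigl(f(x)-f(y)\bigr)^2, \tag{1.1}
$$

the sum being over unordered pairs. The following facts are standard.

**Proposition 1.1** *We have $\Phi\ge\gamma/2$. If $P(x,x)\ge1/2$ for all $x$, then also $\Delta(t)\le \mathrm e^{-\gamma t}/\pi_{\min}$, where $\pi_{\min}=\min_x\pi(x)$.*

**Proof** For the first claim, take $f=\mathbf 1_S$ in (1.1).

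For the second, $P$ is self-adjoint on $L^2(\pi)$, and its eigenvalues are non-negative because $2P-I$ is stochastic. The right side of (1.1) equals $\langle f,(I-P)f\rangle_\pi$, so $P$ has norm at most $1-\gamma$ on functions of mean zero. The function $h_x=\mathbf 1_x/\pi(x)-1$ has mean zero and squared norm at most $1/\pi_{\min}$. The claim follows because $P^t(x,y)/\pi(y)-1=\langle h_x,P^th_y\rangle_\pi$. □

## 2 A variance inequality for matchings

This section contains the substance of the proof. Write $\mathrm E_G$ and $\mathrm{Var}_G$ for the mean and variance under the distribution $\pi_G(M)=W(M)/Z(G)$. Subgraphs inherit their weights from $G$. A function on the matchings of $G$ restricts to the matchings of any subgraph.

Call two matchings *adjacent* if their symmetric difference is a single edge, or two edges with a common endpoint. The *energy* of a real function $f$ on matchings is

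$$
D_G(f)=\sum_{\{M,M'\}\text{ adjacent}}W(M\cup M')\bigl(f(M)-f(M')\bigr)^2 .
$$

**Theorem 2.1** *For every weighted graph $G$ and every $f$, we have $\mathrm{Var}_Gf\le D_G(f)/Z(G)$. More strongly, for every vertex $v$,*

$$
\mathrm{Var}_Gf+\bigl(\mathrm E_Gf-\mathrm E_{G-v}f\bigr)^2\ \le\ \frac{D_G(f)}{Z(G)}. \tag{2.1}
$$

**Proof** We use induction on the number of vertices. If there are none, the variance is zero. Otherwise fix $v$ and put $a=\mathrm E_{G-v}f$. The left side of (2.1) is then $\mathrm E_G(f-a)^2$.

For each neighbour $u$ of $v$, let $H_u=G-u-v$, and define $g_u(N)=f(N+uv)$ on the matchings of $H_u$. For a matching $Y$ of $G-v$, let $Y^u$ be $Y$ with its edge at $u$, if any, removed. Put

$$
B_u=\sum_{Y}W(Y)\bigl(f(Y)-g_u(Y^u)\bigr)^2,
$$

the sum being over all matchings of $G-v$. Sorting matchings by the partner of $v$ gives

$$
Z(G)\,\mathrm E_G(f-a)^2=Z(G-v)\,\mathrm{Var}_{G-v}f+\sum_u c(uv)\,Z(H_u)\,\mathrm E_{H_u}(g_u-a)^2, \tag{2.2}
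$$

$$
D_G(f)\ \ge\ D_{G-v}(f)+\sum_u c(uv)\bigl(D_{H_u}(g_u)+B_u\bigr). \tag{2.3}
$$

The terms in (2.3) come from three disjoint kinds of adjacent pair: those in which both matchings miss $v$, those in which both contain $uv$, and the pairs $\{Y,\,Y^u+uv\}$, whose union is $Y+uv$.

We compare the two right sides term by term. The induction hypothesis for $G-v$ deals with the first terms. So fix $u$ and drop the subscript. It remains to prove

$$
\mathrm E_H(g-a)^2\ \le\ \frac{D_H(g)+B}{Z(H)}. \tag{2.4}
$$

Let $\sigma=D_H(g)/Z(H)-\mathrm{Var}_Hg$. The induction hypothesis for $H$ says that $\sigma\ge0$ and that $|\mathrm E_{H-x}g-\mathrm E_Hg|\le\sqrt\sigma$ for every vertex $x$ of $H$.

Draw $Y$ from $\pi_{G-v}$, and let $p=Z(H)/Z(G-v)$ be the probability that $Y$ misses $u$. Write $a-\mathrm E_Hg=\alpha+\beta$, where

$$
\alpha=\mathrm E\bigl[f(Y)-g(Y^u)\bigr],\qquad \beta=\mathrm E\bigl[g(Y^u)\bigr]-\mathrm E_Hg .
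$$

By Cauchy–Schwarz,

$$
\alpha^2\le \frac{B}{Z(G-v)}=p\,\frac{B}{Z(H)}.
$$

Given that $Y$ misses $u$, the matching $Y^u$ has distribution $\pi_H$. Given that $ux\in Y$, it has distribution $\pi_{H-x}$. Hence

$$
|\beta|=\Bigl|\sum_x\Pr(ux\in Y)\bigl(\mathrm E_{H-x}g-\mathrm E_Hg\bigr)\Bigr|\le(1-p)\sqrt\sigma\le\sqrt{(1-p)\sigma}.
$$

A second application of Cauchy–Schwarz gives

$$
(a-\mathrm E_Hg)^2\le\Bigl(\sqrt p\,\sqrt{B/Z(H)}+\sqrt{1-p}\,\sqrt\sigma\Bigr)^2\le\frac B{Z(H)}+\sigma .
$$

Adding $\mathrm{Var}_Hg$ to both sides yields (2.4). □

**Remarks** (a) Equality holds in (2.1) when $G$ is a single edge. Letting its weight tend to zero shows that the constant 1 is best possible even for the variance alone.

(b) The variance of $g$ uses only part of the energy of $H$, and the unused part $\sigma$ pays for the shift in the mean. The two errors $\alpha$ and $\beta$ carry the complementary factors $p$ and $1-p$, so combining them costs nothing.

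(c) Two features of the proof have analogues elsewhere. Bayati et al. [1] take two steps of the vertex recurrence at a time to prove decay of correlations. Chen, Guo, Vigoda and Yang [6] save a path-length factor in flow arguments by averaging before they apply Cauchy–Schwarz.

## 3 Applications

We now turn the inequality into algorithms. We assume throughout that $E$ is non-empty.

### 3.1 Monomer-dimer systems

The chain $\mathcal{MC}_{\rm md}(G)$ of [17] moves among all matchings of $G$. From $M$ it stays put with probability $1/2$. Otherwise it picks $e\in E$ uniformly and proposes

- $M'=M-e$, if $e\in M$;
- $M'=M+e$, if $M$ misses both ends of $e$;
- $M'=M+e-e'$, if $M$ covers exactly one end of $e$, by the edge $e'$;
- $M'=M$, in the remaining case.

The proposal is accepted with probability $W(M')/(W(M)+W(M'))$.

**Theorem 3.1** *The chain $\mathcal{MC}_{\rm md}(G)$ is reversible with respect to $\pi_G$, and*

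$$
\gamma\ge\frac1{4|E|c_{\max}},\qquad\Phi\ge\frac1{8|E|c_{\max}}.
$$

**Proof** The chain moves only between adjacent matchings, and each matching adjacent to $M$ is proposed by exactly one edge. For adjacent $M,M'$ we therefore have

$$
\pi_G(M)P(M,M')=\frac1{2|E|Z(G)}\cdot\frac{W(M)W(M')}{W(M)+W(M')}\ \ge\ \frac{W(M\cup M')}{4|E|c_{\max}Z(G)}.
$$

The inequality holds because $W(M)W(M')=W(M\cup M')W(M\cap M')$, while each of $W(M)$ and $W(M')$ is at most $c_{\max}W(M\cap M')$.

The middle expression is symmetric, which gives reversibility. The right side of (1.1) is at least $D_G(f)/(4|E|c_{\max}Z(G))$. Now apply Theorem 2.1 and Proposition 1.1. □

**Remark** Theorem 3.17 of [17] states that $\Phi\ge1/(8|E|c_{\max}^2)$. Neither bound in Theorem 3.1 can be improved by more than a factor of 8. To see this, let one component of $G$ be a 4-cycle with all weights $c_{\max}$, and let $S$ consist of the matchings containing a fixed pair of its opposite edges. Then $\pi_G(S)<1/2$, and the chain leaves $S$ with probability $1/(|E|(1+c_{\max}))$.

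**Proof of the Main Theorem, part (i)** Since $Z(G)\le\prod_e(1+c(e))$, the quantity $\ln(1/\pi_{\min})$ is polynomially bounded in the input length. So is $c_{\max}$, as the weights are in unary. Run the chain from the empty matching for a polynomially bounded number of steps

$$
t\ge4|E|c_{\max}\ln\frac8{\epsilon\,\pi_{\min}}.
$$

Then $\Delta(t)\le\epsilon/8$, so each matching $M$ is output with probability within ratio $\mathrm e^{\epsilon/4}$ of $\pi_G(M)$.

To work with fair coins, round the probabilities of the at most $|E|$ moves out of the current state down to $b$ binary places, and add the remainder to the holding probability. For some $b$ polynomial in the input length and $\log(t/\epsilon)$, every non-zero transition probability stays within ratio $\mathrm e^{\epsilon/(4t)}$ of its true value. The output probabilities are then within ratio $\mathrm e^{\epsilon/2}\le1+\epsilon$ of $\pi_G$. This is the required generator, and it never fails.

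For counting we use the reduction of Jerrum, Valiant and Vazirani [14]. Put

$$
\xi=\frac{\epsilon}{2(|E|+1)},\qquad\delta=\frac1{4(|E|+1)}.
$$

Suppose an event has probability at least $p_0$ under $\pi_G$. Record its frequency in $\lceil32/(\xi^2p_0\delta)\rceil$ independent runs of the generator with tolerance $\xi/2$. The mean frequency is within ratio $\mathrm e^{\xi/2}$ of the true probability, and so is at least $p_0/2$. By Chebyshev's inequality, the frequency deviates from its mean by more than a fraction $\xi/4$ with probability at most $\delta$. So, with probability at least $1-\delta$, it is within ratio $\mathrm e^\xi$ of the true probability.

List the edges as $e_1,\dots,e_{|E|}$ and put $G_i=(V,\{e_1,\dots,e_i\})$. Under $\pi_{G_i}$, the edge $e_i$ is absent with probability

$$
p_i=\frac{Z(G_{i-1})}{Z(G_i)}\ge\frac1{1+c_{\max}},
$$

because the matchings containing $e_i$ have total weight at most $c(e_i)Z(G_{i-1})$. Moreover $Z(G)=\prod_ip_i^{-1}$. Estimate each $p_i$ as above and form this product, returning 0 if some estimate vanishes. With probability at least $1-|E|\delta\ge3/4$, the result is within ratio $\mathrm e^{|E|\xi}\le1+\epsilon$ of $Z(G)$. □

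### 3.2 Approximating the permanent

From now on $G$ is an unweighted graph on $2n$ vertices. Following [17, Section 3.3], we give every edge a weight large enough to make perfect matchings common. Two elementary counts are needed. The first is a simplified form of the switching argument of [17, Lemma 3.11], and the second goes back to Broder [2].

**Lemma 3.2** *For $1\le k\le n$, we have $m_{k-1}m_n\le m_km_{n-1}$.*

**Proof** Let $M$ be a matching with $k-1$ edges and $L$ a perfect matching. Let $Q$ be the component of the symmetric difference $M\oplus L$ that contains the first vertex missed by $M$. Since $L$ covers every vertex, $Q$ is a path whose first and last edges lie in $L$. So $M\oplus Q$ and $L\oplus Q$ are matchings with $k$ and $n-1$ edges. This pair determines $Q$, as the component of its symmetric difference joining the two vertices missed by $L\oplus Q$. The map $(M,L)\mapsto(M\oplus Q,L\oplus Q)$ is therefore injective. □

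**Lemma 3.3** *If $G$ is dense, then $m_n>0$ and $m_{n-1}\le2n^2m_n$. In the bipartite case, $m_{n-1}\le n^2m_n$.*

**Proof** Let $M$ be a matching that is not perfect, and let $u,v$ be two vertices it misses, on opposite sides in the bipartite case. If either has an unmatched neighbour, we can add an edge to $M$.

Otherwise at least $2n$ edges (at least $n$ in the bipartite case) join $\{u,v\}$ to the at most $n-1$ edges of $M$. Some edge of $M$ receives three of them (two in the bipartite case). Its ends can be named $x,y$ so that $ux,vy\in E$, and then $M-xy+ux+vy$ is a larger matching.

Hence $m_n>0$. Furthermore, every matching with $n-1$ edges arises from a perfect matching by deleting one edge, or by deleting two and inserting an edge between them. From a given perfect matching there are at most $n+4\binom n2\le2n^2$ ways to do this, and at most $n+2\binom n2=n^2$ in the bipartite case. □

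**Proof of the Main Theorem, part (ii)** Give every edge the weight $c=\lceil2q(n)\rceil$. Lemma 3.2 gives $m_{k-1}\le q(n)m_k$, and hence $m_kc^k\le2^{k-n}m_nc^n$. A matching drawn from $\pi_G$ is therefore perfect with probability

$$
p_*=\frac{m_nc^n}{Z(G)}\ge\frac12 .
$$

To generate, run the generator of part (i) three times. Return the first perfect matching obtained, and report failure if there is none. Each run succeeds with probability at least $1/4$, so failure has probability at most $(3/4)^3<1/2$. Repetition multiplies the output probabilities of all perfect matchings by the same factor, so the tolerance is unchanged.

To count, estimate $p_*$ along with the $p_i$, and use $m_n=p_*Z(G)/c^n$. Our choice of $\xi$ and $\delta$ allows for this one extra estimate.

Dense graphs are covered by Lemma 3.3. The permanent of a square 0-1 matrix is the number of perfect matchings in its bipartite graph. This completes the proof of the Main Theorem. □

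### 3.3 Broder's chain

The thesis also analyses a second chain, $\mathcal{MC}_{\rm pm}(G)$, due to Broder [2]. Its state space $\mathcal N$ consists of the matchings with $n$ or $n-1$ edges. It moves to each adjacent matching in $\mathcal N$ with probability $1/(2|E|)$, and otherwise stays put, so it is reversible with respect to the uniform distribution. We show that the bounds of [17] for this chain follow from the same decomposition.

**Theorem 3.4** *Suppose $m_n>0$, and put $r=m_{n-1}/m_n$. Then $\mathcal{MC}_{\rm pm}(G)$ satisfies*

$$
\gamma\ge\frac1{4|E|nr},\qquad\Phi\ge\frac1{8|E|nr}.
$$

We need a companion to (2.1) in which $G$ and $G-v$ exchange rôles.

**Lemma 3.5** *For every weighted graph $G$ on $2n$ vertices, every vertex $v$ and every $f$,*

$$
\mathrm E_{G-v}(f-\mathrm E_Gf)^2\le n\,\frac{D_G(f)}{Z(G)}.
$$

**Proof** We use induction on $n$, with the notation of the proof of Theorem 2.1. The mean $\mathrm E_Gf$ is an average of $\mathrm E_{G-v}f$ and the numbers $\mathrm E_{H_u}g_u$, with weights proportional to $Z(G-v)$ and $c(uv)Z(H_u)$. By convexity,

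$$
Z(G)\,\mathrm E_{G-v}(f-\mathrm E_Gf)^2\le Z(G-v)\,\mathrm{Var}_{G-v}f+\sum_uc(uv)\,Z(H_u)\,\mathrm E\bigl(f(Y)-\mathrm E_{H_u}g_u\bigr)^2 .
$$

The first term on the right is at most $D_{G-v}(f)$, by Theorem 2.1. For fixed $u$ we have

$$
Z(H)\,\mathrm E\bigl(f(Y)-g(Y^u)\bigr)^2=pB\le B,\qquad
Z(H)\,\mathrm E\bigl(g(Y^u)-\mathrm E_Hg\bigr)^2\le(n-1)D_H(g).
$$

The second bound is trivial for $n=1$, when $H$ has no vertices. For $n\ge2$, condition on the partner of $u$ in $Y$, using Theorem 2.1 if there is none and the induction hypothesis otherwise. The triangle and Cauchy–Schwarz inequalities now give

$$
Z(H)\,\mathrm E\bigl(f(Y)-\mathrm E_Hg\bigr)^2\le\Bigl(\sqrt B+\sqrt{(n-1)D_H(g)}\Bigr)^2\le n\bigl(B+D_H(g)\bigr).
$$

The lemma follows from (2.3). □

**Proof of Theorem 3.4** Let $f$ be a function on $\mathcal N$, and let $\bar f$ be its mean over the perfect matchings. Let $D^*$ be the sum of $(f(M)-f(M'))^2$ over adjacent pairs in $\mathcal N$.

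Extend $f$ by zero to all matchings, give every edge the weight $c$, and let $c\to\infty$. Adjacent matchings satisfy $|M\cup M'|\le n$, with equality exactly when both lie in $\mathcal N$. Hence $D_G(f)/Z(G)\to D^*/m_n$. Also $\pi_G$ tends to the uniform distribution on perfect matchings, and $\pi_{G-v}$ tends to the uniform distribution on the non-empty set $\mathcal N_v$ of members of $\mathcal N$ that miss $v$. In the limit, Theorem 2.1 and Lemma 3.5 give

$$
\sum_{|M|=n}(f(M)-\bar f)^2\le D^*,\qquad
\sum_{M\in\mathcal N_v}(f(M)-\bar f)^2\le\frac{n|\mathcal N_v|}{m_n}D^* .
$$

Each matching with $n-1$ edges lies in exactly two of the sets $\mathcal N_v$. Summing over $v$, we obtain

$$
\sum_{M\in\mathcal N}(f(M)-\bar f)^2\le(1+nr)D^*\le2nrD^* .
$$

The left side is at least $|\mathcal N|$ times the variance of $f$, while the right side of (1.1) equals $D^*/(2|E||\mathcal N|)$. This proves the bound on $\gamma$, and Proposition 1.1 gives the bound on $\Phi$. □

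**Remark** Deleting single edges from perfect matchings produces $nm_n$ distinct matchings, so $r\ge n$. Thus $\Phi\ge1/(8|E|r^2)$, which implies the bound $1/(16|E|r^2)$ of [17, Theorem 3.12]. For dense bipartite graphs, Lemma 3.3 gives $\Phi\ge1/(8n^5)$, which implies the bound $1/(12n^6)$ of [17, Theorem 3.5].

### 3.4 Concluding remarks

Theorem 3.1 settles the worst-case order of the spectral gap in both $|E|$ and $c_{\max}$. The resulting mixing time still contains the factor $\ln(1/\pi_{\min})$, so for a fixed common edge weight the mixing bound of [15] is stronger. It would be interesting to know whether (2.1) has an entropy analogue with an equally short proof.

Our argument also keeps the thesis's hypothesis on $m_{n-1}/m_n$. That hypothesis was removed for bipartite graphs by Jerrum, Sinclair and Vigoda [12], and for general graphs in the recent preprint [16], in both cases by different algorithms.
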